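# Nearly minimax calibration of empirical partially Bayes two sample p-values

Claude

*Autonomous unpublished manuscript*

Draft manuscript: January 2027

## Abstract

Genomic studies compare two normal means for thousands of features, with few replicates and possibly unequal variances. Ling, Hong and Ignatiadis (2025) proposed two p-values for this task, based on a nonparametric maximum likelihood estimate of the prior of the variance ratio (VREPB) or of the pair of variances (DVEPB). They proved asymptotic uniformity, without a rate, for compactly supported priors. We prove finite-sample bounds for the same p-values, for $n$ independent features, every prior, and all degrees of freedom $\nu_A,\nu_B\ge1$. Asymptotic uniformity follows for every prior.

Let $\kappa=\min(\nu_A,\nu_B)/(\nu_A+\nu_B)$, and suppose that the prior has an exponential moment on the log scale. Up to logarithms, the expected relative error of the conditional size at level $\alpha$ is then at most $(n\alpha^{1-\kappa})^{-1/2}$ for VREPB and $(n\alpha)^{-1/2}$ for DVEPB, whenever these quantities are at most one. For $\alpha\le1/4$, both rates are minimax up to logarithms among critical values computed from the same variance statistics.

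If the log variance ratio has a finite moment of order $p>\max(\nu_A,\nu_B)/\min(\nu_A,\nu_B)$, then the Benjamini–Hochberg procedure with VREPB asymptotically controls the false discovery rate for all configurations of the means. For every $p$ below this threshold, the false discovery rate can tend to one. For fixed variances, we bound the average type-I error of both methods.

## 1 Introduction

We consider $n$ simultaneous Behrens–Fisher problems, where $n$ is large and each problem has only a few replicates. Ling, Hong and Ignatiadis (2025), henceforth LHI, treat the means as fixed and the nuisance parameters as draws from an unknown prior. They estimate the prior by nonparametric maximum likelihood and compute each p-value conditionally on a variance statistic. Their VREPB method places the prior on the variance ratio, and their DVEPB method places it on the pair of variances. Their main results (Theorems 6 and 13) state that the null p-values are asymptotically uniform given all the variance statistics. These results require a compactly supported prior and at least three replicates per sample, and they give no rate.

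Multiple testing needs more than asymptotic uniformity. The Benjamini–Hochberg (BH) procedure (1995) compares p-values with thresholds of order as small as $1/n$. What matters there is the ratio of the actual level to the nominal level, and even an additive error of order $n^{-1/2}$ says nothing about this ratio.

We bound the error at every level, in finite samples, for every prior and with two or more replicates per sample (Theorems 3 and 7). The prior enters through a single number $\epsilon_n$. This number tends to zero for every prior, and it equals $1/n$ up to logarithms when the prior has an exponential moment on the log scale. The relative error at level $\alpha$ is governed by
$$
\sqrt{\epsilon_n/\alpha^{1-\kappa}}\ \ \text{ for VREPB},\qquad \sqrt{\epsilon_n/\alpha}\ \ \text{ for DVEPB},
$$
where $\kappa$ is the smaller sample's share of the degrees of freedom. For $\alpha\le1/4$, and as long as these rates are at most one, no critical value computed from the same statistics improves on them by more than logarithms in the worst case (Theorem 9).

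The exponent $\kappa$ means that VREPB can stay calibrated far below the Bonferroni level. With equal sample sizes and an exponential moment, it does so down to levels of nearly $n^{-2}$. Under a moment condition on the log variance ratio, this yields asymptotic control of the false discovery rate (FDR) with no assumption on the number or strength of the signals (Corollary 4). The threshold order of that moment cannot be lowered (Theorem 5). For DVEPB our FDR bound is weaker, since it leaves out the event that BH makes only a few discoveries. We also treat fixed variances (Theorem 8).

The main tool for VREPB is a formula that writes the oracle p-value in terms of the marginal density of the sample variance ratio, using a *nonnegative* kernel (Proposition 2). Nonnegativity lets us pass from density estimation to relative errors in the far tail.

## 2 Statistical setting

For unit $i=1,\dots,n$ we observe two independent normal samples of sizes $K_A,K_B\ge2$, with means $\mu_{iA},\mu_{iB}$ and variances $\sigma_{iA}^2,\sigma_{iB}^2$. The units are independent, and the means are fixed and arbitrary. Let $\mathcal H_0=\{i:\mu_{iA}=\mu_{iB}\}$ and $n_0=|\mathcal H_0|$. Put $\nu_A=K_A-1$, $\nu_B=K_B-1$, and
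$$
a=\nu_A/2,\qquad b=\nu_B/2,\qquad m=a+b,\qquad \kappa=\min(a,b)/m .
$$
The positive constants $c,C$ depend only on $\nu_A,\nu_B$ and may change from line to line. Constants in $O(\cdot)$ may also depend on the prior and on the BH level. We write $|\cdot|$ for the $\ell_1$ norm.

From the sample means and variances, form
$$
U=\nu_A\hat\sigma_A^2/K_A,\qquad V=\nu_B\hat\sigma_B^2/K_B,\qquad W=(\hat\mu_A-\hat\mu_B)^2 ,
$$
where we omit the index $i$. Let $\tau_A=2\sigma_A^2/K_A$ and $\tau_B=2\sigma_B^2/K_B$. Then
$$
U=\tau_A\Gamma_a,\qquad V=\tau_B\Gamma_b,\qquad\text{and under the null}\quad W=(\tau_A+\tau_B)\Gamma_{1/2},\tag{1}
$$
with independent unit-scale gamma variables of the indicated shapes.

On the log scale, both methods have a nuisance parameter $\theta\in\mathbb R^d$, a statistic $X$ with density $k(x-\theta)$, and a test statistic $T$. Table 1 lists these, along with the null tail area $\pi(t,x;\theta)=\mathbb P_\theta[T\ge t\mid X=x]$.

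**Table 1.** The two methods on the log scale. Here $k_a(y)=\exp(ay-e^y)/\Gamma(a)$.

| | Variance ratio (VR), $d=1$ | Dual variance (DV), $d=2$ |
|---|---|---|
| $\theta$ | $\log(\tau_A/\tau_B)$ | $(\log\tau_A,\log\tau_B)$ |
| $X$ | $\log(U/V)$ | $(\log U,\log V)$ |
| $T$ | $W/(U+V)$ | $W$ |
| $k(y)$ | $e^{ay}(1+e^y)^{-m}/\mathrm B(a,b)$ | $k_a(y_1)k_b(y_2)$ |
| $\pi(t,x;\theta)$ | $\Psi(t/s)$, see (2) | $\mathbb P[(e^{\theta_1}+e^{\theta_2})\Gamma_{1/2}\ge t]$ |

In the VR case, with $l=e^x$ and $\lambda=e^\theta$,
$$
\Psi(t)=\mathbb P[\Gamma_{1/2}/\Gamma_m\ge t]\asymp(1+t)^{-m},\qquad s=\frac{(1+\lambda)(1+l/\lambda)}{1+l}\in\big[1,\,3e^{|x-\theta|}\big].\tag{2}
$$
This form of $\pi$ holds because $U/\tau_A+V/\tau_B$ is a gamma variable of shape $m$ that is independent of $X$.

Except in Section 5, we assume that
$$
\theta_i\overset{\rm iid}{\sim}G,\qquad G\text{ an arbitrary distribution on }\mathbb R^d.\tag{3}
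$$
In the VR case the remaining scales $\sigma_{iB}^2$ are unrestricted. Define
$$
f_G(x)=\int k(x-\theta)\,dG(\theta),\qquad N_G(t,x)=\int\pi(t,x;\theta)k(x-\theta)\,dG(\theta),
$$
and the oracle tail area $\mathrm P_G(t,x)=N_G(t,x)/f_G(x)$. The nonparametric maximum likelihood estimator (NPMLE) and the p-values are
$$
\hat G\in\operatorname*{argmax}_{G'}\sum_{i=1}^n\log f_{G'}(X_i),\qquad P_i=\mathrm P_{\hat G}(T_i,X_i).
$$
As in the theory of LHI, the maximum is over all distributions, without discretization. We take any maximizer that is a measurable symmetric function of $X_1,\dots,X_n$. These $P_i$ are exactly the VREPB and DVEPB p-values. Indeed, the change of variables does not affect the NPMLE, and given $X$, the statistic $T$ is an increasing function of the absolute Behrens–Fisher statistic.

We study the conditional size
$$
\beta_i(\alpha)=\mathbb P_G[P_i\le\alpha\mid X_1,\dots,X_n],\qquad i\in\mathcal H_0 .
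$$
Our bounds depend on $G$ only through
$$
\rho_n=\int_{\mathbb R^d}\min\{f_G(x),1/n\}\,dx,\qquad
\epsilon_n=\begin{cases}\rho_n\log^{6}(e/\rho_n)&\text{(VR)},\\ \rho_n\log^{18}(e/\rho_n)&\text{(DV)}.\end{cases}\tag{4}
$$
Roughly, $n\rho_n$ is the volume over which the $X_i$ are spread. We have not optimized the logarithmic exponents.

**Remark 1 (Size of $\epsilon_n$).** By dominated convergence, $\rho_n\to0$ and hence $\epsilon_n\to0$ for every $G$. For every $D>0$,
$$
c/n\le\rho_n\le(2D)^d/n+\mathbb P_G[|X|>D].
$$
So $\rho_n=O(n^{-p/(p+d)})$ if $\int|\theta|^pdG<\infty$. We say that $G$ has an exponential moment if $\int e^{\delta|\theta|}dG<\infty$ for some $\delta>0$. In that case $\rho_n=O(n^{-1}\log^dn)$. This covers compactly supported priors and all the priors in the simulations of LHI. Finally, if $G$ has at most $2M$ atoms, then placing a cube of side $4\log(en)$ around each atom shows that $\rho_n\le CMn^{-1}\log^d(en)$.

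## 3 Variance ratio empirical partially Bayes (VREPB)

### 3.1 Oracle partially Bayes: a nonnegative kernel

Ignatiadis and Sen (2025) found an Eddington/Tweedie-type formula for partially Bayes p-values with one unknown variance. The Behrens–Fisher problem has such a formula too. We prove it in Supplement B.1.

**Proposition 2.** *In the VR case, for all $t\ge0$ and $x\in\mathbb R$ there is a nonnegative measure $K_{t,x}$ on $\mathbb R$ such that, for every prior $G$,*
$$
\mathrm P_G(t,x)=\frac1{f_G(x)}\int f_G\,dK_{t,x}.
$$

### 3.2 Empirical partially Bayes: calibration at all levels

Our main result is proved in Supplement B.2.

**Theorem 3.** *Assume (3), and let $\nu_A,\nu_B\ge1$, $n\ge1$ and $i\in\mathcal H_0$. For every $\alpha\in(0,1]$, the VREPB p-values satisfy*
$$
\mathbb E_G\bigg[\sup_{\alpha'\in[\alpha,1]}\Big(\sqrt{\beta_i(\alpha')/\alpha'}-1\Big)^2\bigg]\le\frac{C\epsilon_n}{\alpha^{1-\kappa}}.\tag{5}
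$$
*Moreover,*
$$
\mathbb E_G\Big[\sup_{\alpha\in[0,1]}\big(\sqrt{\beta_i(\alpha)}-\sqrt\alpha\big)^2\Big]\le C\epsilon_n,\qquad 
\mathbb E_G\Big[\sup_{\alpha\in[0,1]}|\beta_i(\alpha)-\alpha|\Big]\le C\sqrt{\epsilon_n}.\tag{6}
$$

Theorem 6 of LHI states that the last expectation tends to zero when $G$ has compact support and $\nu_A,\nu_B\ge2$. By (6), it tends to zero without either condition, and under their conditions it is $O(n^{-1/2}\log^{7/2}n)$.

The exponent $\kappa$ has a simple origin. By (2), under any prior the critical value is at least that of a t-test with $\nu_A+\nu_B$ degrees of freedom. At any fixed $\theta$, the null tail of $T$ is at worst that of a squared t-variable with $\min(\nu_A,\nu_B)$ degrees of freedom. So no variance ratio has type-I error above $C\alpha^\kappa$, and this limits the harm done by misplaced prior mass.

### 3.3 False discovery rate

Let $\mathrm{FDR}_n$ be the false discovery rate of BH at level $q\in(0,1)$ applied to $P_1,\dots,P_n$, and let
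$$
p^*=\max(\nu_A,\nu_B)/\min(\nu_A,\nu_B).
$$

**Corollary 4.** *Assume (3). For VREPB and every configuration of the means,*
$$
\mathrm{FDR}_n\le\frac{qn_0}{n}\Big\{1+C\sqrt{\epsilon_n(n/q)^{1-\kappa}}\Big\}^2 .
$$
*Hence, uniformly over the means, $\mathrm{FDR}_n\le qn_0/n+o(1)$ if $\int|\theta|^pdG<\infty$ for some $p>p^*$. If $G$ has an exponential moment, the remainder is $O(n^{-\kappa/2}\log^{7/2}n)$.*

The corollary includes sparse signals and the global null. Unlike asymptotic uniformity, it does need a condition on the prior.

**Theorem 5.** *For every $0<p<p^*$ there is a prior $G$ with $\int|\theta|^pdG<\infty$ such that, under (3) and the global null, VREPB has $\mathrm{FDR}_n\to1$ for every $q\in(0,1)$.*

The proofs are in Supplements B.3 and B.4. We leave the boundary case $p=p^*$ open.

## 4 Dual variance empirical partially Bayes (DVEPB)

### 4.1 Oracle partially Bayes: a formula with derivatives

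Our formula for the DV case involves derivatives of the marginal density; see Supplement C.1. Let
$$
\gamma(v)=ab\,e^{-av_1-bv_2}\mathbf 1\{v_1,v_2\ge0\},\qquad \mathcal D=(1-\partial_1/a)(1-\partial_2/b).
$$

**Proposition 6.** *In the DV case, for all $t\ge0$ and $x\in\mathbb R^2$ there is a function $K_{t,x}$ with $0\le K_{t,x}(x')\le\gamma(x'-x)$ such that, for every prior $G$,*
$$
\mathrm P_G(t,x)=\frac1{f_G(x)}\int K_{t,x}(x')\,\mathcal Df_G(x')\,dx'.
$$

### 4.2 Empirical partially Bayes: calibration at all levels

The next result strengthens Theorem 13 of LHI. We prove it in Supplement C.2.

**Theorem 7.** *Assume (3), and let $\nu_A,\nu_B\ge1$ and $n\ge1$. For each $i\in\mathcal H_0$, the DVEPB p-values satisfy (6), and they satisfy (5) with $\kappa$ replaced by $0$. If $R$ is the number of BH discoveries, then for every $1\le R_0\le n$,*
$$
\mathrm{FDR}_n\le\frac{qn_0}{n}\Big\{1+C\sqrt{n\epsilon_n/(qR_0)}\Big\}^2+\mathbb P_G[1\le R<R_0].
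$$

If $G$ has an exponential moment, then $n\epsilon_n=O(\log^{20}n)$. So DVEPB asymptotically controls the FDR whenever $R/\log^{20}n\to\infty$ in probability. We make no FDR claim for DVEPB under the global null.

## 5 Frequency interpretation: compound p-values

Now let $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ be fixed. Theorem 7 of LHI shows that VREPB gives asymptotic compound p-values (Armstrong, 2022; Ignatiadis, Wang and Ramdas, 2025) if $\nu_A,\nu_B\ge2$ and the $\theta_i$ stay in a compact set. They give no such result for DVEPB. The following bound, proved in Supplement D, covers both methods.

**Theorem 8.** *Let $\nu_A,\nu_B\ge1$, let $\boldsymbol\theta$ be arbitrary, and compute $\epsilon_n$ in (4) from $G=n^{-1}\sum_i\delta_{\theta_i}$. For both VREPB and DVEPB,*
$$
\frac1n\sum_{i\in\mathcal H_0}\mathbb P_{\boldsymbol\theta}[P_i\le\alpha]\le\alpha+C\big(\sqrt{\alpha\epsilon_n}+\epsilon_n\big)\qquad\text{for all }\alpha\in(0,1).
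$$

By Remark 1, the remainder tends to zero whenever the empirical distributions of the $\theta_i$ are tight.

## 6 Lower bounds

Consider any test that rejects the first null hypothesis when $T_1\ge\hat t$, where $\hat t\in[0,\infty]$ is a measurable function of $X_1,\dots,X_n$. Its conditional size is $\mathrm P_G(\hat t,X_1)$. This class includes the plug-in test for every estimator of $G$ based on $X_1,\dots,X_n$.

**Theorem 9.** *Let $M\in\{1,\dots,n\}$ and $0<\alpha\le1/4$, and let $\mathcal G_M$ be the set of priors with at most $2M$ atoms. For every such $\hat t$,*
$$
\sup_{G\in\mathcal G_M}\mathbb E_G\Big|\frac{\mathrm P_G(\hat t,X_1)}{\alpha}-1\Big|\ge
\begin{cases}c\min\Big\{1,\sqrt{M/(n\alpha^{1-\kappa})}\Big\}&\text{(VR)},\\[4pt]
c\min\Big\{1,\sqrt{M/(n\alpha\log^{m+1}(1/\alpha))}\Big\}&\text{(DV)}.\end{cases}
$$
*For $M=1$, the supremum may be restricted to priors that satisfy $\int e^{|\theta|/4}dG\le2$ and are supported on a compact set depending only on $\alpha,\nu_A,\nu_B$.*

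The proof is in Supplement E. Since $|z-1|\le2|\sqrt z-1|+(\sqrt z-1)^2$, Theorems 3 and 7 and Remark 1 match these bounds up to powers of $\log(en)$. This holds for $\alpha^{1-\kappa}\ge M/n$ in the VR case and for $\alpha\ge M/n$ in the DV case, and the NPMLE does not need to know $M$. Taking $M=1$ and $\alpha=1/4$ shows that the rate $n^{-1/2}$ for the second expectation in (6) cannot be improved even under the assumptions of LHI.

## 7 Further related work

The oracle VR p-value is due to Brown (1965). The closest quantitative results concern a single unknown variance. Ignatiadis and Sen (2025) combine their Eddington/Tweedie-type formula with a Hellinger bound for the NPMLE, and we follow this plan. For compactly supported priors, they approximate the oracle p-values at a nearly parametric rate. Nandy, Ling and Ignatiadis (2026) extend this to limma-trend. Both papers bound additive errors and obtain asymptotic FDR control under dense signals. We know of no earlier rate or FDR theorem for VREPB or DVEPB.

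Other recent work studies different p-values. Ignatiadis and Ma (2025) place a nonparametric prior on $G$. Ignatiadis and Roquain (2026) use group invariance to obtain finite-sample FDR control with moderated t-statistics. Taraldsen (2026) proves that the fiducial Behrens–Fisher test is conservative; that test does not share information across units.

Several of our tools are standard. The convexity inequality in Lemma S2 goes back to Pfanzagl (1988) and van de Geer (1996). Polynomial approximation of mixtures is used by Ghosal and van der Vaart (2001) and Zhang (2009). Jiang and Zhang (2009) control derivatives of mixtures by Hellinger distance. Lemma S4 rests on the complete monotonicity of a gamma ratio (Bustoz and Ismail, 1986). It represents a power of a Stieltjes function as a generalized Stieltjes transform, a question studied in general by Gomilko and Tomilov (2022), and we claim no novelty for that lemma.

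## A Properties of the NPMLE

Write $f,N$ for $f_G,N_G$ and $\hat f,\hat N$ for $f_{\hat G},N_{\hat G}$. Let $F$ be the law with density $f$, let $F_n$ be the empirical law of the $X_i$, and write $F\psi=\int\psi\,dF$. Differentiating the log-likelihood from $\hat G$ toward a point mass gives
$$
F_n\big[k(\cdot-\theta)/\hat f\big]\le1\quad\text{for all }\theta,\qquad\text{with equality $\hat G$-almost everywhere.}\tag{S1}
$$
The equality holds because the left side has $\hat G$-integral one.

Set $\Lambda=\lceil\Lambda_0+\log(1/\rho_n)\rceil$, where $\Lambda_0$ is a large constant depending on $\nu_A,\nu_B$. Thus $e^{-\Lambda}\le\rho_n$. Partition $\mathbb R^d$ into the unit cubes $Q$ of the integer grid, and these into *cells* $J$ of side $h=1/(40\Lambda)$. Let $x_J$ be the center of $J$, and let $J^*$ be the concentric cube of side $2h$.

For any prior $G'$, let $r_{G'}=0$ in the VR case and
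$$
r_{G'}(x)=e^{-\Lambda}\int e^{-|x-\theta|/4}dG'(\theta)
$$
in the DV case. Then $\int r_{G'}\le Ce^{-\Lambda}$ and $r_{G'}(x+v)\le e^{|v|/4}r_{G'}(x)$. Put
$$
u=\hat f-f,\qquad\bar f=\hat f+f,\qquad\bar r=r_{\hat G}+r_G,\qquad g=\bar f+\bar r .
$$
In both cases $k(y)\le Ce^{-|y|/2}$, because $a,b\ge1/2$.

**Lemma S1.** *Let $g_J=\inf_{J^*}g$. Then $g\le Cg_J$ on $J^*$. In the variable $\zeta=(x-x_J)/h$, each of $u/g_J$ and $\bar f/g_J$ is within $Ce^{-\Lambda}$ on $J^*$ of a polynomial with degree less than $\Lambda$ in each coordinate and coefficients bounded by $C$. The same error bound holds for the derivatives $\partial_\zeta^j$, $j\in\{0,1\}^d$. Finally,*
$$
\sum_J\min\{F(J),A/n\}\le CA\Lambda^d\rho_n\qquad\text{for all }A\ge1.\tag{S2}
$$

*Proof.* Both kernels, and hence all their mixtures, are bounded and holomorphic where the imaginary parts of the coordinates lie in $(-1,1)$. Let $z\in\mathbb C$ with $|z|\le5h$, so that $|e^z-1|\le1/(4\Lambda)$. For VR, $|1+e^{y+z}|\ge\frac34(1+e^y)$, so $|k(y+z)|\le Ck(y)$. For DV,
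$$
|k_a(y+z)|\le Ck_a(y)\exp\{e^y/(4\Lambda)\}.
$$
This is at most $Ck_a(y)$ if $e^y\le4\Lambda$. Otherwise it is at most $C\exp(ay-3e^y/4)\le Ce^{-\Lambda}e^{-|y|/2}$. Hence, in both cases and for every prior $G'$,
$$
|f_{G'}(x+z)|\le C\{f_{G'}(x)+r_{G'}(x)\}\qquad(x\in\mathbb R^d,\ z\in\mathbb C^d,\ \|z\|_\infty\le5h).\tag{S3}
$$

The polydisc of radius $4h$ about $x_J$ lies within $5h$ of every point of $J^*$. So $|u|$ and $|\bar f|$ are at most $Cg_J$ on it, and $g\le Cg_J$ on $J^*$. By Cauchy's estimates, the coefficient of $\zeta^j$ in $u/g_J$ or $\bar f/g_J$ has absolute value at most $C4^{-|j|}$. Truncating the Taylor series leaves errors of at most $C\Lambda4^{-\Lambda}\le Ce^{-\Lambda}$, including for the stated derivatives.

Finally, (S3) gives $F(J)\le Ch^d\inf_J(f+r_G)$. So the sum in (S2) is at most $\int\min\{C(f+r_G),Ah^{-d}/n\}\le CA\Lambda^d\rho_n$. ∎

By subadditivity, (S2) also holds with unit cubes in place of cells.

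**Lemma S2.** *Suppose only that the $X_i$ are independent and that the average of their laws is $F$. Then, for $j\in\{0,1\}^d$,*
$$
\mathbb E\sum_J\sup_J\frac{(\partial^ju)^2}{g}\le C\Lambda^{4|j|+4d+1}\rho_n .
$$

*Proof. Step 1: a basic inequality.* Let $\Delta=\int u^2/\bar f$ and $\phi=u/\bar f\in[-1,1]$. Since $\phi\ge(1-f/\hat f)/2$, integrating (S1) against $G$ gives $F_n\phi\ge0$. Since $f=(\bar f-u)/2$ and $\int u=0$, we have $F\phi=-\Delta/2$. Also $F\phi^2\le\Delta$. Therefore
$$
\Delta\le\mathcal L(\phi),\qquad\text{where }\ \mathcal L(\psi)=4(F_n-F)\psi-F\psi^2 .
$$

*Step 2: finite classes.* Call a cell good if $\bar f\ge\bar r$ throughout it. On a good cell, $\bar f/g_J\ge1/2$. Round the coefficients of the two polynomials in Lemma S1 to multiples of $e^{-\Lambda}$. This changes the polynomials by at most $2^de^{-\Lambda}$ on $J$. For $\Lambda_0$ large, their ratio, clipped to $[-1,1]$, is within $Ce^{-\Lambda}$ of $\phi$ on $J$.

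On a cell that is not good, $g_J\le2\sup_J\bar r$, and so $f\le C\bar r$. These cells therefore have total $F$-mass at most $Ce^{-\Lambda}$.

Let $\psi$ be the clipped ratio on good cells and $1$ elsewhere. Then $\psi\ge\phi-Ce^{-\Lambda}$ everywhere, and $F|\psi-\phi|\le Ce^{-\Lambda}$. Moreover, $\psi\mathbf 1_J$ belongs to a nonrandom class $\Phi_J$ of functions that vanish off $J$ and are bounded by one, with $\log|\Phi_J|\le C\Lambda^{d+1}$. Hence
$$
\Delta\le\sum_J\max_{\varphi\in\Phi_J}\mathcal L(\varphi)+Ce^{-\Lambda}.
$$
The inequality $e^y\le1+y+y^2$ for $y\le1$ gives $\mathbb E\exp\{n\mathcal L(\varphi)/16\}\le1$ for each $\varphi\in\Phi_J$. So the maximum over $\Phi_J$ has expectation at most $16\log|\Phi_J|/n$. Its expectation is also at most $8F(J)$. By (S2),
$$
\mathbb E\Delta\le C\Lambda^{2d+1}\rho_n.\tag{S4}
$$

*Step 3: suprema and derivatives.* The orthonormal Legendre polynomials are uniformly bounded on $[-3/4,3/4]$. By Bernstein's inequality, those of degree less than $\Lambda$ have derivatives bounded by $C\Lambda$ on $[-1/2,1/2]$. Let $p$ be a polynomial of degree less than $\Lambda$ in each coordinate. Expanding it in the product basis and applying Cauchy–Schwarz gives
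$$
\sup_{[-1/2,1/2]^d}(\partial^jp)^2\le C\Lambda^{2|j|+d}\int_{[-1,1]^d}p^2 .
$$
Apply this to the polynomial that approximates $u/g_J$, and return to the variable $x$. Since $\bar f\le Cg_J$ on $J^*$,
$$
\sup_J\frac{(\partial^ju)^2}{g}\le C\Lambda^{4|j|+2d}\int_{J^*}\Big(\frac{u^2}{\bar f}+e^{-2\Lambda}g\Big).
$$
The cubes $J^*$ have bounded overlap. Sum over $J$ and use (S4). ∎

The next lemma handles the reuse of $X_1$ in $\hat G$.

**Lemma S3.** *Assume (3). Let $\ell\ge0$ be a random function determined by $\hat G$. Suppose that $f\ell\le S_Q$ on each unit cube $Q$ for random variables $S_Q$, and that $f\ell\le B$ for a nonrandom function $B$. Then*
$$
\mathbb E\big[\ell(X_1)\mathbf 1\{f(X_1)\ge1/n\}\big]\le\Lambda\,\mathbb E\sum_QS_Q+C\rho_n\int B .
$$

*Proof.* By symmetry we may replace the left side by its average over the units. Let
$$
Z_Q=\sum_i\frac{\mathbf 1\{X_i\in Q,\ f(X_i)\ge1/n\}}{nf(X_i)} .
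$$
A cube with $Z_Q\le\Lambda$ contributes at most $\Lambda S_Q$ to the average. The summands of $Z_Q$ are independent and lie in $[0,1]$, and $\mathbb EZ_Q\le1$. Thus $\mathbb E[e^{Z_Q}\mid X_i]\le e^e$, and $\mathbb P[Z_Q>\Lambda\mid X_i]\le e^{e-\Lambda}$. Using $\ell\le B/f$, the other cubes contribute at most $e^{e-\Lambda}\int B$ in expectation. ∎

We record two facts used for both methods. First, $\mathrm P_{\hat G}(\cdot,x)$ decreases continuously and strictly from $1$ to $0$. So for $\alpha\in(0,1]$ and $i\in\mathcal H_0$ we have $\beta_i(\alpha)=\beta(\alpha,X_i)$, where $\beta(\alpha,x)$ is the value of $\mathrm P_G(t,x)$ at the $t$ that solves $\mathrm P_{\hat G}(t,x)=\alpha$. Second, by the triangle inequality,
$$
f\big(\sqrt{\mathrm P_G}-\sqrt{\mathrm P_{\hat G}}\big)^2\le2\big(\sqrt N-\sqrt{\hat N}\big)^2+2\mathrm P_{\hat G}\big(\sqrt f-\sqrt{\hat f}\big)^2.\tag{S5}
$$

## B Proofs for properties of VREPB in Section 3

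Here $-b\le(\log k)'\le a$. So $k$ and all its mixtures vary by a bounded factor on intervals of bounded length, a fact we use freely. Write $I_j=[j,j+1)$ for $j\in\mathbb Z$.

### B.1 Proof of Proposition 2

**Lemma S4.** *For each $m\ge1$ there is a random variable $\xi\in[0,1]$ such that*
$$
\Big(\frac1{2A_1}+\frac1{2A_2}\Big)^m=\mathbb E\big[\{\xi A_1+(1-\xi)A_2\}^{-m}\big]\qquad\text{for all }A_1,A_2>0 .
$$

*Proof.* For $v>0$,
$$
e^{-mv}+e^{-v/2}-e^{-mv/2}-e^{-(m+1)v/2}=e^{-v/2}(1-e^{-(m-1)v/2})(1-e^{-mv/2})\ge0 .
$$
Dividing this function by $v(1-e^{-v})$ gives the density of a finite measure $\Pi$ on $(0,\infty)$. Let $Y=\pm e^{-Z/2}$, where $Z$ is compound Poisson with jump measure $\Pi$ and the sign is independent and uniform. Write $(\cdot)_j$ for the rising factorial. Expanding $(1-e^{-jv})/(1-e^{-v})$ as a geometric sum and using Frullani's integral gives
$$
\mathbb EY^{2j}=\exp\Big\{-\int(1-e^{-jv})\,d\Pi\Big\}=\frac{(m)_j(1/2)_j}{(m/2)_j((m+1)/2)_j}=\frac{(m)_j\,(2j)!}{j!\,(m)_{2j}} .
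$$
Comparing binomial series, $\mathbb E[(1-zY)^{-m}]=(1-z^2)^{-m}$ for $|z|<1$. Now take $z=(A_2-A_1)/(A_1+A_2)$ and $\xi=(1+Y)/2$. ∎

*Proof of Proposition 2.* For $t=0$ take $K_{t,x}=\delta_x$. Let $t>0$. In distribution, $\Gamma_{1/2}=B_0\Gamma_1$ with an independent $B_0\sim\mathrm{Beta}(1/2,1/2)$. So $\pi(t,x;\theta)=\mathbb E[\{1+t/(sB_0)\}^{-m}]$. With $w=t(1+l)/B_0$, this becomes
$$
\frac{\pi(t,x;\theta)}{(\lambda+l)^m}=\mathbb E\bigg[\Big\{\frac{\lambda+1}{(\lambda+l)(\lambda+1)+w\lambda}\Big\}^m\bigg].
$$
The quadratic in the denominator is positive at $\lambda=0$ and negative at $\lambda=-1$. It therefore equals $(\lambda+l_1)(\lambda+l_2)$ with $0<l_1<1<l_2$. The fraction in braces is
$$
\frac{c_1}{\lambda+l_1}+\frac{c_2}{\lambda+l_2},\qquad c_1=\frac{1-l_1}{l_2-l_1}>0,\quad c_2=\frac{l_2-1}{l_2-l_1}>0 .
$$
Apply Lemma S4 with $A_j=(\lambda+l_j)/(2c_j)$ and with $\xi$ independent of $B_0$. We can write $\xi A_1+(1-\xi)A_2=v(\lambda+L)$, where $v>0$ and $L\in[l_1,l_2]$ are random and do not depend on $\lambda$. Since $k(x-\theta)=l^a\lambda^b(\lambda+l)^{-m}/\mathrm B(a,b)$, we obtain
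$$
\pi(t,x;\theta)k(x-\theta)=\mathbb E\big[v^{-m}(l/L)^a\,k(\log L-\theta)\big].
$$
Set $K_{t,x}(\cdot)=\mathbb E[v^{-m}(l/L)^a\mathbf 1\{\log L\in\cdot\}]$ and integrate over $\theta\sim G$. ∎

### B.2 Proof of Theorem 3

We first compare the NPMLE with the data locally.

**Lemma S5.** *There is a constant $D=D(\nu_A,\nu_B)$ such that, for every data set:*

1. *$\hat f\ge cF_n(I_j)$ on $I_j$;*
2. *$\hat G(I)\le2F_n(I+[-D,D])$ for every interval $I$;*
3. *$\hat f\le C\,k*F_n$.*

*Proof.* Let $w_i=1/\{n\hat f(X_i)\}$. Taking $\theta=j$ in (S1) gives $\sum_{X_i\in I_j}w_i\le C$, which proves part 1. It also shows that, for $D$ large and all $\theta$,
$$
\sum_{|X_i-\theta|>D}w_ik(X_i-\theta)\le Ce^{-D/2}\le1/2 .
$$
By the equality in (S1), the sum over $|X_i-\theta|\le D$ is at least $1/2$ for $\hat G$-almost every $\theta$. Integrate this over $I$ against $\hat G$, and use $w_i\int k(X_i-\theta)\,d\hat G=1/n$. This proves part 2. Part 3 follows from part 2 and $\hat f(x)\le C\sum_jk(x-j)\hat G(I_j)$. ∎

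*Proof of Theorem 3.* Define
$$
\ell_\alpha(x)=\sup_{\alpha'\in[\alpha,1]}\big(\sqrt{\beta(\alpha',x)/\alpha'}-1\big)^2,\qquad\omega(y)=e^{-\kappa m|y|}\min\{1/\alpha,\,e^{m|y|}\}.
$$
By symmetry, the left side of (5) is $\mathbb E\ell_\alpha(X_1)$. The function $\omega$ varies by a bounded factor on unit intervals, and $k\le C\omega$. It rises and then falls geometrically in $|y|$, with maximum $\alpha^{\kappa-1}$. Hence $\int\omega$ and $\sum_j\omega(j)$ are at most $C\alpha^{\kappa-1}$.

*Step 1: envelopes.* Suppose that $\mathrm P_{\hat G}(t,x)=\alpha'\ge\alpha$. Since $s\ge1$ in (2), we have $\Psi(t)\le\alpha'$ and $\pi(t,x;\theta)\le\min\{1,Cs^m\Psi(t)\}$. The upper bound on $s$ then gives, for every $\theta$,
$$
\pi(t,x;\theta)k(x-\theta)\le C\alpha'\omega(x-\theta).
$$
Integrate against $G$ and use $(\sqrt z-1)^2\le1+z$ to get
$$
f\ell_\alpha\le C\,\omega*G.\tag{S6}
$$
Next, apply Proposition 2 to the point mass at $j$. Because $K_{t,x}$ is nonnegative,
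$$
K_{t,x}(I_j)\le C\pi(t,x;j)k(x-j)\le C\alpha'\omega(x-j).\tag{S7}
$$
Let $e_j=\sup_{I_j}(\sqrt f-\sqrt{\hat f})^2$. Since $(\sqrt f-\sqrt{\hat f})^2\le u^2/\bar f$ and $g=\bar f$, Lemma S2 gives $\mathbb E\sum_je_j\le C\Lambda^5\rho_n$. By the triangle inequality in $L^2(K_{t,x})$,
$$
\big(\sqrt N-\sqrt{\hat N}\big)^2(t,x)\le\int\big(\sqrt f-\sqrt{\hat f}\big)^2dK_{t,x}\le\sum_je_jK_{t,x}(I_j).\tag{S8}
$$
Together, (S5), (S7) and (S8) yield $f(x)\ell_\alpha(x)\le C\sum_je_j\omega(x-j)$.

*Step 2: points with $f\ge1/n$.* Apply Lemma S3 with the last bound and with (S6). This gives
$$
\mathbb E\big[\ell_\alpha(X_1)\mathbf 1\{f(X_1)\ge1/n\}\big]\le C\Lambda^6\rho_n\alpha^{\kappa-1}.
$$

*Step 3: points with $f<1/n$.* Let $\eta_j=\{F(I_j)-2F_n(I_j)\}_+$. By Lemma S5(1), $f\le C(\hat f+\eta_j)$ on $I_j$. Integrating against $K_{t,x}$ and using (S7) gives
$$
f(x)\ell_\alpha(x)\le C\hat f(x)+C\sum_j\eta_j\omega(x-j).
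$$
Lemma S5(3) gives $\mathbb E[\hat f(x)\mid X_1=x]\le C\{1/n+k*f(x)\}$. We also have
$$
\mathbb E[\eta_j\mid X_1]\le F(I_j)\,\mathbb P\big[\mathrm{Bin}(n-1,F(I_j))<nF(I_j)/2\big]\le\min\{F(I_j),16/n\},
$$
by Chebyshev's inequality for $n\ge4$ and trivially otherwise. Combining these bounds with (S6) shows that $\mathbb E[\ell_\alpha(X_1)\mathbf 1\{f(X_1)<1/n\}]\le C(\mathrm I+\mathrm{II}+\mathrm{III})$, where
$$
\mathrm I=\int\min\{\omega*G,1/n\},\qquad\mathrm{II}=\int_{f<1/n}k*f,\qquad\mathrm{III}=\alpha^{\kappa-1}\sum_j\min\{F(I_j),1/n\}.
$$

For I, note that $\omega(y)\le C\sum_j\omega(j)k(y-j)$. Hence $\mathrm I\le C\sum_j\int\min\{\omega(j)f,1/n\}$. The $j$-th integral is at most $\omega(j)\rho_n$ if $\omega(j)\ge1$, and at most $\min\{\omega(j),\rho_n\}$ otherwise. The values $\omega(j)<1$ form two geometric sequences. So $\mathrm I\le C\rho_n(\alpha^{\kappa-1}+\Lambda)$.

For II, the relation $k(y)\asymp\min(e^{ay},e^{-by})$ gives $k*k(y)\le C(1+|y|)k(y)$. Splitting at $|y|=4\Lambda$ shows that $k*f$ is at most $C\Lambda f$ plus a nonnegative function with integral at most $Ce^{-\Lambda}$. So $\mathrm{II}\le C\Lambda\rho_n$.

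Finally, $\mathrm{III}\le C\Lambda\rho_n\alpha^{\kappa-1}$ by (S2). This proves (5).

*Step 4: all levels.* Split $(0,1]$ into the intervals $[2^{-j},2^{1-j}]$. By (5), the first expectation in (6) is at most $C\epsilon_n\sum_{j\ge1}2^{-j\kappa}\le C\epsilon_n$. The second bound follows from $|\beta-\alpha|\le2|\sqrt\beta-\sqrt\alpha|$ and Jensen's inequality. ∎

### B.3 Proof of Corollary 4

We use the usual leave-one-out argument, which applies to both methods. Let $R$ be the number of BH discoveries, and let $R_i$ be that number when $P_i$ is replaced by $0$. Hypothesis $i$ is rejected if and only if $P_i\le qR_i/n$, and in that case $R=R_i$. Given $X_1,\dots,X_n$, the variables $P_i$ and $R_i$ are independent. So the false discovery proportion satisfies
$$
\mathbb E\big[\mathrm{FDP}\,\mathbf 1\{R\ge R_0\}\big]=\sum_{i\in\mathcal H_0}\mathbb E\Big[\frac{\beta_i(qR_i/n)}{R_i}\mathbf 1\{R_i\ge R_0\}\Big]\le\frac qn\sum_{i\in\mathcal H_0}\mathbb E\sup_{\alpha\in[qR_0/n,1]}\frac{\beta_i(\alpha)}\alpha.\tag{S9}
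$$
Take $R_0=1$, and apply Minkowski's inequality and (5) with $\alpha=q/n$. The remaining claims follow from Remark 1, because $p>p^*$ is equivalent to $p/(p+1)>1-\kappa$. ∎

### B.4 Proof of Theorem 5

We show that, with probability tending to one, some unit with an isolated $X_i$ is rejected. Exchanging the samples if necessary, assume $a\le b$. Choose $p'\in(p,p^*)$, and let $G$ have density $p'\theta^{-p'-1}$ on $[1,\infty)$. Then $\int|\theta|^pdG<\infty$, and $f(x)=O(x^{-p'-1})$ as $x\to\infty$.

Define $v_n$ by $v_n^{-p'}=n^{\kappa-1}\log n$. Let $\eta=\eta_0n^{-1/m}$, where $\eta_0>0$ is a small fixed number. In the representation (1) of unit $i$, consider the event
$$
E_i=\{\theta_i>v_n,\ \ \eta/2\le\Gamma_a\le\eta,\ \ \Gamma_b\le1,\ \ \Gamma_{1/2}\ge1\}.
$$
These events are independent, and $\mathbb P[E_i]$ has exact order $v_n^{-p'}n^{-\kappa}=n^{-1}\log n$. So some $E_i$ occurs with probability tending to one. On $E_i$, for large $n$,
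$$
X_i\ge v_n/2,\qquad T_i\ge1/(\eta+e^{-v_n})\ge1/(2\eta).
$$
The expected number of pairs $i\ne j$ such that $E_i$ occurs and $|X_i-X_j|\le10\log n$ is
$$
O\big(nv_n^{-p'-1}\log^2n\big)=O\big(n^\kappa v_n^{-1}\log^3n\big).
$$
This tends to zero because $(1-\kappa)/p'>\kappa$. So, with probability tending to one, some $E_i$ occurs with no other $X_j$ within $10\log n$ of $X_i$.

For such an $i$, Lemma S5 shows that $\hat f(X_i)\ge c/n$ and that $\hat G$ puts no mass on $\{D<|\theta-X_i|<10\log n-D\}$. The posterior probability of $|\theta-X_i|>D$ under $\hat G$ is therefore at most $Cn^{-4}$. By (2),
$$
P_i\le\Psi\big(T_i/(3e^D)\big)+Cn^{-4}\le C\eta_0^m/n+Cn^{-4}.
$$
This is at most $q/n$ for $\eta_0$ small and $n$ large. Then BH makes a discovery, and under the global null the false discovery proportion is one. ∎

## C Proofs for properties of DVEPB in Section 4

### C.1 Proof of Proposition 6

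Since $k_a-k_a'/a=k_{a+1}$, we have $\mathcal Dk(y)=k_{a+1}(y_1)k_{b+1}(y_2)$. Represent the two centered sample means as $\sqrt{E_1}\cos\varphi_1$ and $\sqrt{E_2}\cos\varphi_2$. Here $E_j$ is exponential with mean $e^{\theta_j}$, the angles are uniform, and all four variables are independent.

Fix $x$ and put $x_j'=\log(e^{x_j}+E_j)$. The density of $x_1'$ on $[x_1,\infty)$ is $\exp(x_1'-\theta_1-e^{x_1'-\theta_1}+e^{x_1-\theta_1})$. Multiplied by $k_a(x_1-\theta_1)$, it equals $ae^{-a(x_1'-x_1)}k_{a+1}(x_1'-\theta_1)$. The second coordinate is analogous. Hence
$$
\pi(t,x;\theta)k(x-\theta)=\int K_{t,x}(x')\,\mathcal Dk(x'-\theta)\,dx',\tag{S10}
$$
where
$$
K_{t,x}(x')=\gamma(x'-x)\,\mathbb P\Big[\big(\sqrt{e^{x_1'}-e^{x_1}}\cos\varphi_1-\sqrt{e^{x_2'}-e^{x_2}}\cos\varphi_2\big)^2\ge t\Big].
$$
Now integrate over $\theta\sim G$. ∎

### C.2 Proof of Theorem 7

*Step 1: the integral of $g$ against the kernel.* At $t=0$, (S10) reads $k(y)=\int\gamma(v)\mathcal Dk(y+v)\,dv$. Insert this identity, apply (S10) at $\theta-v$, and use that $\pi$ increases in each coordinate of $\theta$:
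$$
\begin{aligned}
\int K_{t,x}(x')k(x'-\theta)\,dx'&=\int\gamma(v)\pi(t,x;\theta-v)k(x-\theta+v)\,dv\\
&\le\pi(t,x;\theta)\int\gamma(v)k(x-\theta+v)\,dv .
\end{aligned}
$$
In one coordinate, splitting the integral at $v=|y|$ gives
$$
\int_0^\infty e^{-av}k_a(y+v)\,dv=k_a(y)\int_0^\infty\exp\{-e^y(e^v-1)\}\,dv\le(1+|y|)k_a(y).
$$
So the preceding display is at most $C(1+|x-\theta|)^2\pi(t,x;\theta)k(x-\theta)$.

For $|y|\ge8\Lambda$ we have $(1+|y|)^2k(y)\le Ce^{-\Lambda}e^{-|y|/4}$. Also $\int K_{t,x}\bar r\le\bar r(x)\int e^{|v|/4}\gamma(v)\,dv\le C\bar r(x)$. Integrating over $G+\hat G$, and writing $\bar N=N+\hat N$, we obtain
$$
\int K_{t,x}\,g\le C\Lambda^2\{\bar N(t,x)+\bar r(x)\}.
$$

*Step 2: an envelope.* Let $S(x)=\int\gamma(x'-x)\,\{(\mathcal Du)^2/g\}(x')\,dx'$. By Proposition 6, Cauchy–Schwarz and Step 1,
$$
(\hat N-N)^2\le C\Lambda^2S\,(\bar N+\bar r).
$$
Now $(\sqrt N-\sqrt{\hat N})^2\le\min\{(\hat N-N)^2/\bar N,\ \bar N\}$. Use the first bound when $\bar N\ge\bar r$ and the second otherwise. This gives $(\sqrt N-\sqrt{\hat N})^2\le C\Lambda^2S+\bar r$ for all $t\ge0$. At $t=0$ the left side is $(\sqrt f-\sqrt{\hat f})^2$. So by (S5), the function
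$$
\ell(x)=\sup_{t\ge0}\big\{\sqrt{\mathrm P_G(t,x)}-\sqrt{\mathrm P_{\hat G}(t,x)}\big\}^2\tag{S11}
$$
satisfies $f\ell\le S_Q:=C\sup_Q(\Lambda^2S+\bar r)$ on each unit cube $Q$. Since $\sum_Q\sup_{x\in Q}\gamma(x'-x)\le C$, Lemma S2 gives
$$
\mathbb E\sum_QS_Q\le C\Lambda^2h^2\,\mathbb E\sum_J\sup_J\frac{(\mathcal Du)^2}g+Ce^{-\Lambda}\le C\Lambda^{17}\rho_n.\tag{S12}
$$

*Step 3: conclusion.* We have $\ell\le1$, so Lemma S3 applies with $B=f$. Also $\mathbb P[f(X_1)<1/n]\le\rho_n$. Hence $\mathbb E\ell(X_1)\le C\Lambda^{18}\rho_n$, which is the first bound in (6). The second follows as in Supplement B.2. Dividing the first by $\alpha$ gives (5) with $\kappa$ replaced by $0$. The FDR bound follows from (S9) and Minkowski's inequality. ∎

## D Proof of Theorem 8

The law of a null p-value does not depend on the means of the other units. So we may assume that all units are null.

Define $\ell$ by (S11) for both methods. Lemma S2 applies with $G=n^{-1}\sum_i\delta_{\theta_i}$. Hence there are random variables $S_Q$ with $f\ell\le S_Q$ on $Q$ and $\mathbb E\sum_QS_Q\le C\epsilon_n$. For DV this is (S12). For VR it follows from (S5), (S8) and the first inequality in (S7), which holds for all $t$; together they give $f(x)\ell(x)\le C\sum_je_jk(x-j)$.

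Let $P_i^*=\mathrm P_G(T_i,X_i)$. The average over $i$ of the laws of $(X_i,P_i^*)$ is $F\otimes\mathrm{Unif}[0,1]$. It therefore suffices to bound the expected fraction of units with $P_i\le\alpha<P_i^*$. If such a unit has $X_i\in Q$, then
$$
Y_i:=f(X_i)\big(\sqrt{P_i^*}-\sqrt\alpha\big)^2\le S_Q .
$$
So the fraction is at most $\sum_Q\hat p_Q(S_Q)$, where $\hat p_Q(y)=n^{-1}\#\{i:X_i\in Q,\ Y_i\le y\}$.

Let $p_Q(y)=\mathbb E\hat p_Q(y)$, a continuous function with $p_Q(0)=0$. A uniform variable $P^*$ satisfies $\mathbb P[|\sqrt{P^*}-\sqrt\alpha|\le v]\le4\sqrt\alpha\,v+v^2$. Thus
$$
p_Q(y)\le\int_Q\big(4\sqrt{\alpha yf}+y\big)\le4\sqrt{\alpha yF(Q)}+y.\tag{S13}
$$
We claim that
$$
\mathbb E\sup_{y\ge0}\{\hat p_Q(y)-4p_Q(y)\}\le C\min\{F(Q),1/n\}.\tag{S14}
$$
The bound $F(Q)$ is immediate. For the other, let $y_j=\sup\{y:np_Q(y)\le2^j\}\in(0,\infty]$ and $Z_j=n\hat p_Q(y_j)$ for $j\ge0$. Then $n$ times the supremum in (S14) is at most $Z_0+\sum_{j\ge1}(Z_j-2^{j+1})_+$. Each $Z_j$ is a sum of independent Bernoulli variables with $\mathbb EZ_j\le2^j$. So
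$$
\mathbb E(Z_j-2^{j+1})_+\le\mathbb E\exp(Z_j-2^{j+1})\le\exp\{(e-3)2^j\},
$$
which is summable. This proves (S14).

By (S13), (S14), Cauchy–Schwarz and (S2),
$$
\mathbb E\sum_Q\hat p_Q(S_Q)\le C\big(\sqrt{\alpha\epsilon_n}+\epsilon_n\big)+C\Lambda^d\rho_n .
$$
The last term is at most $C\epsilon_n$. ∎

## E Proof of Theorem 9

We use Assouad's method. Fix a shift $y\in\mathbb R^d$ and a number $\chi\ge\int k(x-y)^2/k(x)\,dx\ge1$, both chosen below. Set $\eta=\frac12\sqrt{M/(n\chi)}$ and $\vartheta_j=(j-1)D(1,\dots,1)$, with $D$ large. For $v\in\{0,1\}^M$ let
$$
G_v=\frac1M\sum_{j=1}^M\big\{(1-\eta v_j)\delta_{\vartheta_j}+\eta v_j\delta_{\vartheta_j+y}\big\}.
$$
Suppose that $v$ and $v'$ differ only in that $v_j=0$ and $v'_j=1$. Since $f_{G_v}\ge k(\cdot-\vartheta_j)/M$, the $\chi^2$-divergence of $f_{G_{v'}}$ from $f_{G_v}$ is at most $\eta^2\chi/M=1/(4n)$. So the two laws of $(X_2,\dots,X_n)$ are within $1/2$ in total variation.

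Let $x\in Q_j=\vartheta_j+[0,1]^d$. There, both marginal densities are at least $c/M$. Write $\pi_0=\pi(t,x;\vartheta_j)$ and $\pi_1=\pi(t,x;\vartheta_j+y)$. As $D\to\infty$, the posterior mass of the atoms with other indices vanishes. So, uniformly in $t$, $x$, $j$ and $v$,
$$
\mathrm P_{G_v}(t,x)=\pi_0+o(1),\qquad\mathrm P_{G_{v'}}(t,x)=\pi_0+w(\pi_1-\pi_0)+o(1),
$$
with a posterior weight $w\ge c\eta k(x-\vartheta_j-y)$. We will find $\delta>0$, not depending on $t,x,j,D$, such that
$$
|\pi_0-\alpha|\le\alpha/2\quad\Longrightarrow\quad w(\pi_1-\pi_0)\ge\delta.\tag{S15}
$$
Then, for every $t$,
$$
|\mathrm P_{G_v}(t,x)-\alpha|+|\mathrm P_{G_{v'}}(t,x)-\alpha|\ge\min(\alpha/2,\delta)-o(1).
$$
Integrate over $X_1=x\in Q_j$ and over the common part of the two laws of $(X_2,\dots,X_n)$. Then sum over $j$ and average over $v$. For $D$ large, this gives
$$
\max_v\mathbb E_{G_v}|\mathrm P_{G_v}(\hat t,X_1)-\alpha|\ge c\min(\alpha,\delta).
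$$
It remains to verify (S15) with a suitable $\delta$.

*Variance ratio.* By symmetry assume $a\le b$. Take $e^y=A\alpha^{-1/m}$ for a large constant $A$. Since $k(x-y)/k(x)\le e^{by}$, we may take $\chi=e^{by}$. If $|\pi_0-\alpha|\le\alpha/2$, then $\pi_0\le3/8$, and (2) gives $t\le C\alpha^{-1/m}$. At $\theta=\vartheta_j+y$ we have $s\ge\lambda/(1+l)\ge e^{y-1}/2$, because $l\ge1$. So $\pi_1\ge\Psi(C/A)\ge1/2$ for $A$ large. Also $w\ge c\eta e^{-ay}$. Thus (S15) holds with
$$
\delta=c\sqrt{M/n}\;\alpha^{(a+b/2)/m}=c\sqrt{M\alpha^{1+\kappa}/n}.
$$

*Dual variance.* Let $L=\log(1/\alpha)$, $z=2-1/(2L)\in(3/2,2)$ and $y=(\log z,\log z)$. A gamma integral gives $\int k(x-y)^2/k(x)\,dx=\{z(2-z)\}^{-m}$, so we may take $\chi=(2L)^m$. Here $w\ge c\eta$.

Let $\Upsilon(r)=\mathbb P[\Gamma_{1/2}\ge r]$, so that $\Upsilon(r)\le e^{-r}$ and $\Upsilon(r)\asymp(1+r)^{-1/2}e^{-r}$. We have $\pi_0=\Upsilon(r)$ and $\pi_1=\Upsilon(r/z)$ for some $r$. If $|\pi_0-\alpha|\le\alpha/2$, then $c\le r\le\log(2/\alpha)\le2L$. For $r\ge c$, the ratio $\pi_0/\pi_1\le\Upsilon(r)/\Upsilon(2r/3)$ is bounded away from one. Moreover, $r/z\le r/2+1/2$. Hence
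$$
\pi_1-\pi_0\ge c\pi_1\ge cL^{-1/2}e^{-r/2}\ge c\sqrt{\alpha/L},
$$
and (S15) holds with $\delta=c\sqrt{M\alpha/(nL^{m+1})}$.

Dividing by $\alpha$ gives the two bounds. For $M=1$ the priors are supported on $\{0,y\}$, and $\eta e^{|y|/4}\le1$ in both cases. This proves the last claim. ∎
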